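\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\uu}{\mathbf u}
\newcommand{\n}{\mathbf n}
\newcommand{\e}{\mathbf e}
\newcommand{\p}{\mathbf p}
\newcommand{\w}{\mathbf w}
\newcommand{\Hset}{\mathcal H}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dist}{\operatorname{dist}}

\title{Keeping a Faster Evader in the Conic Field of View of a Reeds--Shepp Pursuer: The Shortest Camera Mount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Reeds--Shepp car with minimum turning radius $r$ watches an omnidirectional evader that is $\nu>1$ times as fast. Its camera is rigidly mounted and sees an unbounded cone of half-angle $0<\alpha<\pi/2$, and the car obstructs neither the evader nor the view. With the camera at the car's reference point, the evader is known to escape from every state. We prove that moving the camera can prevent this. Over all positions and orientations of the camera, the least distance from the reference point at which the car can keep the evader in view forever, from some initial state, is
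\[
d^*=r\,\frac{\nu\,[\pi-\alpha-\arcsin(1/\nu)]-\cos\alpha}{\sin\alpha}.
\]
Exactly two mounts attain it. Both lie on the longitudinal axis and face the reference point. For such mounts at distance $d\ge d^*$ we determine the holding region, whose barrier consists of two involutes meeting at a re-entrant corner. For $d>d^*$ a sampled relay holds this region, corner included. As $d\uparrow d^*$, the escape time from the reference point diverges logarithmically, with an explicit constant. The shortest mount has the same length for a Dubins car.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the usual conic surveillance game the camera sits at the reference point of the vehicle, which for a car is the midpoint of the rear axle. A faster evader then always wins: it runs up to the camera and steps out of the cone. We ask whether the speed advantage alone is responsible. Can a car keep a faster evader in view forever if its camera is mounted elsewhere, and how short can the mount be?

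The closest work is the game of \citet{ruizA} for a car that can reverse \citep{reeds}. There the pursuer can hold the evader from some state exactly when the speed ratio $\nu$ is at most $1$. \citet{ruizB} computes the finite escape time for $\nu>1$. Both papers, like the forward-only game of \citet{lewin}, place the apex of the cone at the reference point. For a differential-drive robot, \citet[Section~2]{ruizC} examines the usable part and the apex when a forward-looking camera is moved ahead of the axle, and does not solve that game. The same section shows that a faster evader can be held if a large body keeps it far from the centre of rotation. We place no such restriction on the evader.

Our method starts from semipermeable curves \citep{isaacs}, which \citet{patsko} describe for cars of variable speed. That the barrier of a conic game is an involute ending at a cusp is due to \citet{lewin} and, for the Reeds--Shepp car, to \citet{ruizB}. The pursuer's relay and the scalar certificate used below come from \citet{ruizA}, and the sampled strategies follow \citet{krasovskii}. The evader's run along the rear axis, followed by a dash, adapts the solution of the lady-in-the-lake problem \citep{basar,vonmoll}.

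We assume $\nu>1$, $0<\alpha<\pi/2$, unlimited sensor range and a pursuer without a body. With $d^*$ as in the abstract, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item A camera closer than $d^*$ to the reference point loses the evader from every state, wherever it is placed and however it is aimed. At distance $d^*$ exactly two mounts have a nonempty holding region (Theorem~\ref{thm:kind}).
\item For a camera on the longitudinal axis that faces the reference point from a distance $d\ge d^*$, the holding region is a sublevel set of an explicit function. For $d>d^*$ it does not depend on which player reacts to the other (Theorem~\ref{thm:hold}).
\item For the same mounts, as $d\uparrow d^*$, the escape time from the reference point is
\[
(\nu^2-1)^{-1/2}\log\frac1{d^*-d}+O(1)
\]
in normalized units. The same expansion holds at each state of an explicit open set (Theorem~\ref{thm:time}).
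\end{enumerate}
Moving the camera back does not remove the usable parts of the rays, and the evader can always reach the reference point. What changes at $d^*$ is that the barrier closes \emph{behind} that point and cuts it off from the usable parts.

Sections~\ref{sec:problem} and~\ref{sec:target} set up the game, and Section~\ref{sec:kind} states the result on the shortest mount. Section~\ref{sec:axial} treats cameras on the axis, and Section~\ref{sec:comp} compares the result with the earlier games. The bound for arbitrary mounts is proved in Appendix~\ref{app}.

\section{Problem formulation}\label{sec:problem}
We add the position and orientation of the camera to the model of \citet{ruizA}.

\paragraph{Reduced frame}
Lengths are measured in units of $r$, and the pursuer's top speed is $1$. The origin is the pursuer's reference point, the $y$-axis is its heading and the $x$-axis points to its right. The evader's position $\x=(x,y)$ obeys
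\begin{equation}\label{eq:dyn}
\dot x=u_x+\omega y,\qquad \dot y=u_y-v-\omega x,\qquad \|\uu\|\le\nu,\quad |\omega|\le|v|\le1,
\end{equation}
with measurable controls. The system is invariant under
\begin{align*}
\text{the mirror symmetry}\quad&(x,u_x,\omega)\mapsto(-x,-u_x,-\omega),\\
\text{the half-turn}\quad&(\x,\uu,v)\mapsto(-\x,-\uu,-v).
\end{align*}
Throughout, $\nu>1$ and $0<\alpha<\pi/2$, and
\[
\e(\theta)=(\sin\theta,\cos\theta),\qquad \n(\theta)=(\cos\theta,-\sin\theta).
\]

\paragraph{Mounts}
A \emph{mount} is a pair $(\p,\gamma)$, where $\p$ is the position of the camera and $\e(\gamma)$ is its optical axis. Its field of view is
\begin{equation}\label{eq:K}
K=\{\p+s\,\e(\gamma+\beta):s\ge0,\ |\beta|\le\alpha\}=\{\x:\ \n(\theta_\pm)\cdot\x\le a_\pm\},
\end{equation}
where $\theta_+=\gamma+\alpha$, $\theta_-=\gamma+\pi-\alpha$ and $a_\pm=\n(\theta_\pm)\cdot\p$. The \emph{length} of the mount is $\|\p\|$, and its \emph{setback} is
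\begin{equation}\label{eq:d}
d=-\p\cdot\e(\gamma)=\frac{a_++a_-}{2\sin\alpha}\le\|\p\|.
\end{equation}
The \emph{axial mount} with setback $d$ is $\p=(0,-d)$, $\gamma=0$. By the half-turn it is equivalent to a camera at $(0,d)$ that looks backward.

\paragraph{Payoff and values}
The payoff is $t_f=\inf\{t\ge0:\x(t)\notin K\}$. With $\mathbf a=(v,\omega)$, the two strategy values are
\[
V_E=\inf_{\mathcal A}\sup_{\mathbf a}t_f(\mathcal A[\mathbf a],\mathbf a),\qquad
V_P=\sup_{\mathcal B}\inf_{\uu}t_f(\uu,\mathcal B[\uu]),
\]
where $\mathcal A$ and $\mathcal B$ range over the nonanticipative strategies of the evader and of the pursuer \citep{elliott}. The \emph{holding region} is $\Hset=\{\x\in K:V_P(\x)=+\infty\}$, and a mount is \emph{holding} if $\Hset\neq\emptyset$.

A sampled state feedback, or a strategy with a positive delay, can be played against any nonanticipative strategy by constructing the play one period at a time. Its guarantee therefore bounds both values. We say that the evader can \emph{force} an event if a nonanticipative strategy produces it against every pursuer control. For this purpose trajectories are continued beyond $t_f$.

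\begin{lemma}[Escape with a margin]\label{lem:delay}
Let $\delta>0$. If, from $\x_0$, the evader can force $\dist(\x(t),K)\ge\delta$ for some $t\le T$, then $V_E(\x_0)\le T$ and $V_P(\x_0)\le T$.
\end{lemma}
\begin{proof}
Replace the output $\uu(t)$ of the strategy by $\uu(t-h)$, with $\uu=0$ at negative times. Let $R(s)$ be the rotation from the reduced frame to the ground frame, so that $\|\dot R\|\le1$. Under the same pursuer control, the two states at time $t\le T$ are at distance
\[
\Bigl\|\int_0^tR(s)\,[\uu(s)-\uu(s-h)]\,ds\Bigr\|\le\nu h(1+T).
\]
For small $h$ the delayed strategy therefore guarantees $t_f\le T$.
\end{proof}

\section{Usable part and the lens}\label{sec:target}
We find where the evader can cross a line attached to the car, and which states it can always reach.

Let $g(\theta)=\nu-|\sin\theta|\ge\nu-1$. By~\eqref{eq:dyn},
\begin{equation}\label{eq:normal}
\n(\theta)\cdot\dot\x=\n(\theta)\cdot\uu+v\sin\theta+\omega\psi,\qquad \psi=\e(\theta)\cdot\x .
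\end{equation}
The evader can thus guarantee the normal speed $g(\theta)-|\psi|$, and no more. The usable part of the ray with normal $\n(\theta_\pm)$ is the set where $|\e(\theta_\pm)\cdot\x|<g(\theta_\pm)$.

The guaranteed speed is nonnegative for all normals exactly on the \emph{lens}
\begin{equation}\label{eq:lens}
\Lambda=\{\x:|\e(\theta)\cdot\x|\le g(\theta)\text{ for all }\theta\}=\{\x:(|x|+1)^2+y^2\le\nu^2\}.
\end{equation}
It is the intersection of the discs of radius $\nu$ about the turning centres $(\pm1,0)$. We use the constants
\[
\sigma=\arcsin\frac1\nu,\qquad\theta_*=\pi-\sigma,\qquad\kappa=\sqrt{\nu^2-1}=\cot\sigma,\qquad A^*=\nu\Bigl(\theta_*-\frac\pi2\Bigr).
\]
The tips of $\Lambda$ are $(0,\pm\kappa)$, and its perimeter is $4A^*$.

\begin{lemma}[Motion in the lens]\label{lem:lens}
(a) From any $\x_0$, the evader can force the state to any interior point $\z$ of $\Lambda$ within time $\|\x_0-\z\|/\bigl(\nu-\sqrt{(|z_x|+1)^2+z_y^2}\bigr)$.

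(b) From the origin, it can force the state to $(0,-\kappa+\delta)$ in time $\kappa^{-1}\log(1/\delta)+O(1)$ as $\delta\downarrow0$.
\end{lemma}
\begin{proof}
(a) Let the evader head for $\z$ at full speed. The drifts $(\omega y,-v-\omega x)$ at $\x$ and at $\z$ differ by a vector orthogonal to $\x-\z$, and the drift at $\z$ has norm at most $\sqrt{(|z_x|+1)^2+z_y^2}$. Hence $\|\x-\z\|$ decreases at least at the stated rate.

(b) Let $\dot\eta=\sqrt{\nu^2-\eta^2}-1$ with $\eta(0)=0$. The control $\uu=(\omega\eta,\,v-\dot\eta)$ satisfies $\|\uu\|^2\le\eta^2+(1+\dot\eta)^2=\nu^2$ and gives $\x=(0,-\eta)$. The time needed is
\[
\int_0^{\kappa-\delta}\frac{\sqrt{\nu^2-\eta^2}+1}{\kappa^2-\eta^2}\,d\eta=\frac1\kappa\log\frac1\delta+O(1).\qedhere
\]
\end{proof}

\section{Game of kind}\label{sec:kind}
Holding requires a minimum setback, and the requirement grows when the camera is turned away from the longitudinal axis.

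Let $G(\theta)=\int_{\pi/2}^\theta g$, so that $G(\theta)=\nu(\theta-\pi/2)+\cos\theta$ on $[0,\pi]$. Define
\begin{align}
d^*&=\frac{A^*-G(\alpha)}{\sin\alpha}=\frac{\nu(\pi-\alpha-\sigma)-\cos\alpha}{\sin\alpha},\label{eq:dstar}\\
\Delta(\gamma)&=\frac1{2\sin\alpha}\int_{-\alpha}^{\alpha}\bigl(|\sin(\gamma+s)|-|\sin s|\bigr)\,ds.\notag
\end{align}
The function $\Delta$ is even and $\pi$-periodic, and $\Delta'(\gamma)$ has the sign of $\sin2\gamma\,\sin2\alpha$. Thus $\Delta\ge0$, with equality only for $\gamma\in\pi\mathbb Z$.

\begin{theorem}[Shortest holding mount]\label{thm:kind}
Let $\nu>1$ and $0<\alpha<\pi/2$.
\begin{enumerate}[label=(\alph*)]
\item If a mount $(\p,\gamma)$ has setback $d<d^*+\Delta(\gamma)$, there is $T_0<\infty$ such that $V_E(\x)$ and $V_P(\x)$ are at most $\|\x\|/(\nu-1)+T_0$ for all $\x\in K$.
\item For the axial mount with $d\ge d^*$, $V_E=V_P=+\infty$ in a neighbourhood of the reference point.
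\item The least length of a holding mount is $d^*$. It is attained only by the camera at $(0,-d^*)$ looking forward and the camera at $(0,d^*)$ looking backward.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) is proved in Appendix~\ref{app}. Part (b) is contained in Theorem~\ref{thm:hold}, whose proof does not use the present theorem. By (a), a holding mount satisfies $\|\p\|\ge d\ge d^*+\Delta(\gamma)\ge d^*$. Equality throughout requires $\gamma\in\pi\mathbb Z$ and $\p=-d^*\e(\gamma)$. These two mounts are holding by (b) and the half-turn, which proves (c).
\end{proof}

Table~\ref{tab} evaluates~\eqref{eq:dstar}. For a right-angled field of view and $\nu=\sqrt2$, the shortest mount has length $(\pi-1)r$.

\begin{table}[ht]
\centering
\caption{Length $d^*/r$ of the shortest holding mount.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\alpha$ & $\nu\downarrow1$ & $\nu=1.1$ & $\nu=1.5$ & $\nu=2$\\
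\midrule
$30^\circ$ & 0.36 & 1.52 & 3.93 & 6.65\\
$45^\circ$ & 0.11 & 0.89 & 2.45 & 4.18\\
$60^\circ$ & 0.03 & 0.63 & 1.79 & 3.05\\
\bottomrule
\end{tabular}
\end{table}

\section{Synthesis for the axial mount}\label{sec:axial}
In this section $\p=(0,-d)$ and $\gamma=0$. We construct the barrier and then give a strategy for each player.

\subsection{The certificate and the barrier}
For $\theta\in[0,\pi]$ let $F(\theta;\x)=\n(\theta)\cdot\x+G(\theta)$. Up to a constant and a change of variable, this is the function whose first root gives the escape time in \citet{ruizA}. Write $\x^\dagger=(|x|,y)$ and set
\begin{equation}\label{eq:M}
A=d\sin\alpha+G(\alpha),\qquad M(\x)=\max_{\alpha\le\theta\le\theta_*}F(\theta;\x^\dagger).
\end{equation}
We call $A$ the \emph{level} of the cone. Then $A-A^*=(d-d^*)\sin\alpha$ and
\[
\{M\le A\}\subset\{\x:F(\alpha;\x^\dagger)\le A\}=K.
\]
The function $M$ is continuous and independent of $d$, and $M(\mathbf 0)=A^*-\cos\sigma<A^*$.

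If $\theta(t)\in[0,\pi]$ decreases at unit rate, \eqref{eq:normal} gives
\begin{equation}\label{eq:Fdot}
\frac d{dt}F(\theta(t);\x(t))=\bigl(\n(\theta)\cdot\uu-\nu\bigr)+(1+v)\sin\theta+(1+\omega)\psi .
\end{equation}

\begin{proposition}[Closure of the barrier]\label{prop:barrier}
Let $d\ge d^*$ and $\theta_c=\pi/2+A/\nu$. The involute
\[
\x_B(\theta)=(-1,0)+\nu\,\e(\theta)+\nu(\theta_c-\theta)\,\n(\theta),\qquad\alpha\le\theta\le\theta_*,
\]
starts at the far end of the usable part of the right ray and meets the $y$-axis exactly once, at an angle $\theta_I\in(\pi/2,\theta_*]$. The boundary of $\{M\le A\}$ consists of the arc $\x_B([\alpha,\theta_I])$, the right ray beyond $\x_B(\alpha)$, and their mirror images. The corner $\x_B(\theta_I)$ is re-entrant for $\{M\le A\}$. For $d=d^*$ it is the rear tip $(0,-\kappa)$ of the lens.
\end{proposition}
\begin{proof}
Here $\theta_c\ge\theta_*$, and
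\[
F(\theta;\x_B(\theta))=A,\qquad\e(\theta)\cdot\x_B(\theta)=g(\theta),\qquad\x_B'(\theta)=-\nu(\theta_c-\theta)\,\e(\theta).
\]
So $\x_B$ is a convex arc with outer normal $\n(\theta)$. The intersection of the half-planes $F(\theta;\cdot)\le A$, $\alpha\le\theta\le\theta_*$, is bounded by this arc and its two end tangents. The abscissa decreases strictly along the arc. It equals $\nu-1$ at $\pi/2$ and $-\nu(\theta_c-\theta_*)\cos\sigma\le0$ at $\theta_*$. Restricting to $x\ge0$ and reflecting gives the stated boundary. The corner is re-entrant because $\theta_I>\pi/2$. If $d=d^*$, then $\theta_I=\theta_c=\theta_*$.
\end{proof}

\subsection{The pursuer's relay}
The \emph{sampled relay} with period $h$ plays $v=-1$ and $\omega=-\sgn x(jh)$ on $[jh,(j+1)h)$, with $\sgn0=1$. We always take $h<\min\{\alpha,\sigma\}$ so small that $\nu h\le(\nu-1)\cos h$. Let
\[
D(\x)=A^*-\max\{M(\x),0\},\qquad q(s)=\cos s-\kappa\sin s.
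\]
The factor $q$ decreases from $1$ to $0$ on $[0,\sigma]$.

\begin{lemma}[One period of the relay]\label{lem:relay}
Under the sampled relay, for every evader control and $0\le t\le h$,
\begin{equation}\label{eq:step}
D(\x(t))\ge\min_{0\le s\le t}\bigl\{q(s)D(\x(0))-\nu(s-\sin s)\bigr\}.
\end{equation}
Consequently, if $D(\x(0))\ge0$, then
\begin{equation}\label{eq:iter}
D(\x(t))\ge q(h)^jD(\x(0))-j\nu h^3/6\qquad\text{for }0\le t\le jh.
\end{equation}
\end{lemma}
\begin{proof}
By symmetry let $x(0)\ge0$. Write the right side of~\eqref{eq:step} as $A^*-m$. Taking $s=0$ shows that $m\ge\max\{M(\x(0)),0\}$, so it suffices to prove $M(\x(t))\le m$.

For $0\le s\le\sigma$ we have
\[
\n(\theta_*+s)=q(s)\,\n(\theta_*)-(\nu\sin s,0),\qquad F(\theta_*+s;(0,-\kappa))=A^*+\nu(s-\sin s).
\]
Therefore
\[
F(\theta_*+s;\x)-A^*=q(s)\bigl[F(\theta_*;\x)-A^*\bigr]-\nu x\sin s+\nu(s-\sin s),
\]
and $F(\theta;\x(0))\le m$ for all $\theta\in[\alpha,\theta_*+t]$. By~\eqref{eq:Fdot} with $v=\omega=-1$,
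\begin{equation}\label{eq:transport}
F(\theta;\x(t))\le F(\theta+t;\x(0)),\qquad0\le\theta\le\pi-t.
\end{equation}
Hence $F(\theta;\x(t))\le m$ on $[\alpha,\theta_*]$. This settles the case $x(t)\ge0$.

Suppose now that $\x(t)=(-X,y)$ with $X>0$. For $\theta\ge\pi/2$, replacing $-X$ by $X$ does not increase $F$. It remains to treat $\alpha\le\theta\le\pi/2$. Inequality~\eqref{eq:transport} at the angle $\pi-t$ gives $X\cos t\le y\sin t+\nu t$, so $X\le y\tan t+\nu-1$. Also $G(\theta)\le-(\nu-1)\cos\theta$. Therefore
\[
F(\theta;(X,y))\le-y\,\frac{\sin(\theta-t)}{\cos t}\le\max\{0,-y\}=\max\{0,F(\pi/2;\x(t))\}\le m.
\]
This proves~\eqref{eq:step}. Inequality~\eqref{eq:iter} follows by induction, because $q(h)\le q(s)\le1$ and $s-\sin s\le h^3/6$.
\end{proof}

\subsection{The evader's dash}
The dash has two stages. In the first the evader answers the pursuer's steering, so that a turn to either side gains the pursuer nothing. In the second it leaves the cone.

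\begin{lemma}[First stage]\label{lem:first}
Let $\pi/2\le\theta_0\le\theta_*$ and $L_0=F(\theta_0;\x_0^\dagger)$. From $\x_0$ the evader can force, at time $\theta_0-\pi/2$,
\[
-y\ge L_0\quad\text{if }L_0\ge A^*,\qquad\quad -y\ge A^*-\nu^2(A^*-L_0)\quad\text{if }L_0<A^*.
\]
\end{lemma}
\begin{proof}
Let $\theta=\theta_0-t$, $S=\sin\theta$ and $C=\cos\theta\le0$. The function $A^*-G(\theta)+\nu SC$ vanishes at $\theta_*$, and its derivative in $\theta$ is $S(1-2\nu S)<0$ on $[\pi/2,\theta_*]$. Hence $A^*-G(\theta)\ge\nu S|C|$. With $L(t)=F(\theta;\x(t)^\dagger)$ it follows that
\begin{equation}\label{eq:depth}
-yS\ge L-G(\theta)\ge L-A^*+\nu S|C|.
\end{equation}

Let the evader play $\uu=-\nu(\omega C,S)$. This law is admissible and mirror symmetric. At almost every time with $x\ge0$, \eqref{eq:Fdot} gives
\[
\dot L=(1+v)S+(1+\omega)(xS+yC-\nu C^2).
\]
By~\eqref{eq:depth}, the last factor is at least $|\cot\theta|\,(L-A^*)$. Together with the mirror case this yields
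\[
\dot L\ge-2|\cot\theta|\,(A^*-L)^+\qquad\text{almost everywhere.}
\]
By Gr\"onwall's inequality, $(A^*-L)^+$ grows at most by the factor $\exp\bigl(2\int_{\pi/2}^{\theta_*}|\cot\theta|\,d\theta\bigr)=\nu^2$. If it vanishes initially, then $L$ is nondecreasing. At the final time $L=-y$.
\end{proof}

Let $\Xi(\x)=\max_{\alpha\le\theta\le\pi/2}F(\theta;\x^\dagger)$, and note that $\Xi(\x)\ge-y$.

\begin{lemma}[Second stage]\label{lem:second}
Let $K'$ be the axial cone of level $A'>0$, with setback $d'$. From any $\x_0$ with $\Xi(\x_0)>A'$, the evader can force the state out of $K'$ within time
\[
T(A')=1+\frac{(d'^2+\nu^2)/2+\nu d'/\sin\alpha}{(\nu-1)A'}.
\]
\end{lemma}
\begin{proof}
We use a sampled feedback with period $h$. Consider a sample $\x\in K'$ with $\Xi(\x)>A'$. By symmetry let $x\ge0$, and let $\theta$ attain $\Xi(\x)$. Then $\theta>\alpha$ because $\x\in K'$.

Since $F_\theta=g-\psi$, we have $\psi=g(\theta)$ if $\theta<\pi/2$, and $0\le\psi=x\le g(\theta)$ if $\theta=\pi/2$. The number $\ell=\n(\theta)\cdot\x$ satisfies $A'<\Xi(\x)\le\ell\le d'$, because $G(\theta)\le0$ and $\n(\theta)\cdot\x$ is largest on $K'$ at the apex. Therefore
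\[
0\le Z(\x):=\frac{\|\x\|^2}2+\frac{\nu\,\Xi(\x)}{\sin\alpha}\le\frac{d'^2+\nu^2}2+\frac{\nu d'}{\sin\alpha}.
\]
Moreover, $y=\psi\cos\theta-\ell\sin\theta$ gives $y\le\nu$ and $\nu\ell+y\ge(\nu-1)A'$.

The evader holds $\uu=\nu\,\n(\theta)$ for one period. With $\theta$ fixed, at the sampled point and for every pursuer control,
\[
\frac d{dt}F(\theta;\x)\ge(1+v)\sin\alpha,\qquad
\frac d{dt}\frac{\|\x\|^2}2=\nu\ell-vy\ge(\nu-1)A'-(1+v)\nu.
\]
These bounds hold over the period up to a uniform error $O(h)$. Since $\Xi\ge F(\theta;\cdot)$ everywhere, in one period $\Xi$ loses at most $O(h^2)$ and $Z$ gains at least $(\nu-1)A'h-O(h^2)$. For small $h$, the inequality $\Xi>A'$ thus persists at the samples up to time $T(A')$ as long as they lie in $K'$. By the upper bound on $Z$, they cannot all lie in $K'$.
\end{proof}

\subsection{Verification}

\begin{theorem}[Holding region]\label{thm:hold}
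Let $\nu>1$ and $0<\alpha<\pi/2$. For the axial mount with $d\ge d^*$,
\[
\Hset=\{M\le A\},
\]
and $V_E$ and $V_P$ are bounded on $K\setminus\Hset$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item If $d>d^*$, the sampled relay with any sufficiently small fixed period keeps $\Hset$ invariant, and $V_E=V_P=+\infty$ on all of $\Hset$.
\item If $d=d^*$, a nonanticipative pursuer strategy keeps $\Hset$ invariant. On $\{M<A\}$ the relay holds the evader forever with a variable sampling period, and $V_E=+\infty$ there.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Evader.} Let $M(\x_0)>A$, and choose $A'$ with $A<A'<\min\{M(\x_0),A+1\}$. Let $\theta_0$ attain $M(\x_0)$. If $\theta_0\le\pi/2$, then $\Xi(\x_0)>A'$. Otherwise Lemma~\ref{lem:first} forces $\Xi\ge-y\ge M(\x_0)>A'$ within time $\pi/2$. In both cases Lemma~\ref{lem:second} then forces the state out of $K'$, and so to distance at least $A'-A$ from $K$. By Lemma~\ref{lem:delay}, both values are at most $\pi/2+\max_{[A,A+1]}T$.

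\emph{Pursuer, $d>d^*$.} Let $\varepsilon=A-A^*>0$, so that $\{M\le A\}=\{D\ge-\varepsilon\}$. For small $h$ and $0\le s\le h$,
\[
\nu(s-\sin s)\le\varepsilon\kappa\sin s\le\varepsilon(1-q(s)).
\]
By~\eqref{eq:step}, the inequality $D\ge-\varepsilon$ is preserved at all times.

\emph{Pursuer, $d=d^*$.} Now $\{M\le A\}=\{D\ge0\}$ and $\{M<A\}=\{D>0\}$. If $D>0$, then by~\eqref{eq:iter} a period $1/j$ with $j$ large keeps $D>0$ for one unit of time. Choosing a new period at each integer time holds the evader forever.

To include the states with $D=0$, let $\omega_j[\uu]$ be the steering of the relay with period $1/j$. Define $\omega[\uu]$ as its weak-$*$ limit in $L^\infty(0,\infty)$ along a free ultrafilter, the same for all $\uu$. The control $(-1,\omega[\uu])$ is admissible. It is nonanticipative, since restriction to $[0,t]$ is weak-$*$ continuous. The pursuer's heading is the integral of $\omega$, so the trajectories converge locally uniformly along the ultrafilter. Passing to the limit in~\eqref{eq:iter} gives $D(\x(t))\ge0$ for all $t$.
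\end{proof}

\begin{theorem}[Escape time near the threshold]\label{thm:time}
Let $\nu>1$ and $0<\alpha<\pi/2$, and fix $\x_0$ with $M(\x_0)<A^*$, for example $\x_0=\mathbf 0$. For the axial mount, both $V_E(\x_0)$ and $V_P(\x_0)$ are
\[
\frac1{\sqrt{\nu^2-1}}\,\log\frac1{d^*-d}+O(1)\qquad\text{as }d\uparrow d^*.
\]
\end{theorem}
\begin{proof}
Let $\varepsilon=A^*-A=(d^*-d)\sin\alpha$ be small. The state lies in $K$ while $D\ge\varepsilon$, and $D(\x_0)>0$. Given $t_1>0$, put $h=t_1/j$. The right side of~\eqref{eq:iter} tends to $e^{-\kappa t_1}D(\x_0)$ as $j\to\infty$. Both values are therefore at least $\kappa^{-1}\log(D(\x_0)/\varepsilon)$.

For the upper bound let $\delta=\varepsilon/(2\nu)$. By Lemma~\ref{lem:lens}, the evader reaches the origin and then $(0,-\kappa+\delta)$ within time $\kappa^{-1}\log(1/\varepsilon)+O(1)$. At that point $F(\theta_*;\cdot)=A^*-\delta/\nu$. Lemma~\ref{lem:first} now forces
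\[
-y\ge A^*-\nu\delta=A+\varepsilon/2.
\]
Apply Lemma~\ref{lem:second} with $A'=A+\varepsilon/4$. Its time $T(A')$ stays bounded, because $A'\to A^*>0$. Lemma~\ref{lem:delay} completes the proof.
\end{proof}

\begin{remark}[Tilted cameras]
The bound of Theorem~\ref{thm:kind}(a) is also sharp for each $\gamma$ with $|\gamma|<\min\{\alpha,\pi/2-\alpha\}$, where $\Delta(\gamma)=(1-\cos\gamma)\cot\alpha$. Choose $\p$ so that $a_\pm=A^*-G(\alpha\pm\gamma)$. Then $d=d^*+\Delta(\gamma)$ by~\eqref{eq:d}. The cone $K$ contains the set $\{M\le A^*\}$ formed with the half-angle $\alpha-|\gamma|$, and the pursuer keeps this set invariant by Theorem~\ref{thm:hold}.
\end{remark}

\section{Comparison with the centred camera and the Dubins car}\label{sec:comp}
For $d=0$ the cusp angle is $\theta_c=\alpha+\cos\alpha/\nu<\pi/2$. \citet{ruizB} shows that the barrier then reaches the front axis when $\nu\sin\theta_c\le1$, but encloses no holding region. The threshold $d^*$ is the setback at which $\theta_c$ reaches $\theta_*$, the obtuse root of $\nu\sin\theta=1$.

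For $\sin\alpha<\nu\le1$, the holding region of \citet{ruizA} has a convex corner. The pursuer must protect two faces there at once, and $V_E<V_P$ at that point. At the re-entrant corner of Proposition~\ref{prop:barrier} one face is enough, and for $d>d^*$ the gap disappears.

Since the centred camera is holding for $\nu\le1$, the length of the shortest holding mount is discontinuous at $\nu=1$. It jumps from $0$ to $(\pi/2-\alpha-\cos\alpha)/\sin\alpha$.

For a faster evader, a reverse gear does not shorten the best mount.

\begin{corollary}[Other vehicles]
Let $\nu>1$ and $0<\alpha<\pi/2$. Replace the pursuer's control set in~\eqref{eq:dyn} by any compact subset of $[-1,1]^2$ that contains $(v,\omega)=(1,1)$ and $(1,-1)$, such as the Dubins set $\{1\}\times[-1,1]$. The least length of a holding mount is still $d^*$, and the camera at $(0,d^*)$ looking backward attains it.
\end{corollary}
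\begin{proof}
The proof of Theorem~\ref{thm:kind}(a) uses only $|v|\le1$ and $|\omega|\le1$, so it applies to the full square and hence to its subsets. After the half-turn, the sampled relay of Theorem~\ref{thm:hold}(ii) uses only the controls $(1,\pm1)$.
\end{proof}

\section{Conclusion and future work}
A point car with a convex conic sensor of unlimited range can hold an evader of any given speed if its camera is suitably placed. For $\nu>1$ the shortest such mount has the length~\eqref{eq:dstar}, at which the barrier of the axial mount closes at the rear tip of the lens.

We have not classified every mount, because the setback condition is necessary but leaves the lateral position of the camera free. We have also not computed the exact finite escape times, or $V_E$ on the boundary of $\Hset$ when $d=d^*$. A body that blocks the evader or the view would change the problem.

\appendix
\section{Proof of Theorem~\ref{thm:kind}(a)}\label{app}
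A general mount has no axis of symmetry along which the evader can run. We build one certificate for each direction in which the pursuer may turn. We then find a point near the lens where both are positive, and show that the evader can increase their minimum until it has left the cone.

\subsection{Reduction to two configurations}
Let $A_+=a_++G(\theta_+)$ and $A_-=a_-+G(\pi-\theta_-)$. We have $G(\pi-\theta)=-G(\theta)$, and $G(\theta+\pi)=G(\theta)+\Pi$ with $\Pi=\nu\pi-2$. By~\eqref{eq:d} and~\eqref{eq:dstar},
\[
A_++A_-=2d\sin\alpha-\int_{\theta_+}^{\theta_-}g=2A^*+2\bigl(d-d^*-\Delta(\gamma)\bigr)\sin\alpha<2A^*.
\]
Choose $\lambda$ with $A_+<\lambda<2A^*-A_-$. The half-turn replaces $(\p,\gamma)$ by $(-\p,\gamma\pm\pi)$, and hence $(A_+,A_-)$ by $(A_+\pm\Pi,A_-\mp\Pi)$. We may therefore assume that $2A^*-\Pi<\lambda\le2A^*$. Set
\[
(\chi,\lambda_+,\lambda_-)=
\begin{cases}
(\pi,\ \lambda,\ 2A^*-\lambda)&\text{if }\lambda\ge0,\\
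(0,\ 0,\ 0)&\text{if }\lambda<0.
\end{cases}
\]
Put $\beta_+=\theta_+$, $\beta_-=\chi-\theta_-$, $\Sigma_\pi=2A^*$ and $\Sigma_0=0$. In the second case $A_+<0$ and $a_-+G(\beta_-)=A_--\Pi<0$. So in both cases
\begin{equation}\label{eq:red}
\lambda_\pm\ge0,\qquad\lambda_++\lambda_-=\Sigma_\chi,\qquad a_\pm+G(\beta_\pm)<\lambda_\pm .
\end{equation}

\subsection{A certificate on the exterior of the lens}
The concave kinks of $g$ at the multiples of $\pi$ can give $\theta\mapsto\n(\theta)\cdot\x+G(\theta)$ competing local maxima. We remove the kinks beyond $\pi/2$ by using the support function of the lens,
\[
g_0(\theta)=\max_{\x\in\Lambda}\e(\theta)\cdot\x=
\begin{cases}
g(\theta)&\text{if }|\sin\theta|\ge1/\nu,\\
\kappa|\cos\theta|&\text{otherwise.}
\end{cases}
\]
It is positive, even and $\pi$-periodic, and $\int_0^\pi g_0=2A^*$. Let $k=g$ on $(-\infty,\pi/2]$ and $k=g_0$ on $[\pi/2,\infty)$, so that $g_0\le k\le g$. On $[0,\infty)$ the function $k$ is $C^1$ and piecewise smooth, with $k''+k\in\{0,\nu\}$. Its integral $\Gamma(\theta)=\int_{\pi/2}^\theta k$ satisfies
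\begin{equation}\label{eq:Gamma}
\begin{gathered}
\Gamma\le G,\qquad\Gamma(\theta+\pi)\ge\Gamma(\theta)+2A^*,\\
\Gamma(\pi+s)+\Gamma(\pi-s)=2A^*\quad\text{for }|s|\le\pi/2.
\end{gathered}
\end{equation}

Write $\z=\rho\,\n(\phi)$ with $\rho>0$ and $\phi\in\mathbb R$, and let $\Omega$ be the set of pairs $(\rho,\phi)$ with $\z\notin\Lambda$. Angles are not reduced modulo $2\pi$. Define $b=b(\rho,\phi)$ on $\Omega$ as follows.
\begin{itemize}
\item For $\phi\le0$, let $b=\phi+\pi/2$.
\item For $\phi\ge0$, let $b\in(\phi,\phi+\pi)$ be the angle for which $\e(b)$ points to $\z$ from its nearest point in $\Lambda$.
\end{itemize}
The two definitions agree at $\phi=0$. The function $b$ is continuous, and $b-\phi\to\pi/2$ uniformly as $\rho\to\infty$. For $\phi\ge0$ we have $b\ge\pi/2$. This is clear if $\phi\ge\pi/2$. Otherwise $z_y\le0$, and the symmetry of $\Lambda$ gives $\cos b\le0$. Set
\[
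f(\theta;\rho,\phi)=\rho\cos(\theta-\phi)+\Gamma(\theta),\qquad
\Phi(\rho,\phi)=\max_{\phi\le\theta\le b}f(\theta;\rho,\phi),
\]
and let $\Phi^0(\rho,\phi)=f(b;\rho,\phi)$.

\begin{lemma}\label{lem:Phi}
The following hold on $\Omega$, for $\chi\in\{0,\pi\}$.
\begin{enumerate}[label=(\alph*)]
\item $f_\theta(\phi)>0$. If $\phi\le0$, then $\Phi^0\le0$. If $\phi\ge0$, then $f_\theta(b)<0$ and $f_\theta$ has exactly one zero in $[\phi,b]$.
\item $\Phi\le\Phi^0+\pi\dist(\z,\Lambda)$.
\item If $0\le\phi\le\chi$, then $\Phi^0(\rho,\phi)+\Phi^0(\rho,\chi-\phi)=\Sigma_\chi$.
\item If $\phi<0$, then $\Phi(\rho,\phi)+\Sigma_\chi<\Phi(\rho,\chi-\phi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $f_\theta=k(\theta)-\rho\sin(\theta-\phi)=k(\theta)-\e(\theta)\cdot\z\ge-\dist(\z,\Lambda)$. This gives (b), and also $f_\theta(\phi)=k(\phi)>0$.

(a) If $\phi\le0$, then $\Phi^0=\Gamma(\phi+\pi/2)\le0$. If $\phi\ge0$, then $k(b)=g_0(b)$, so $f_\theta(b)=-\dist(\z,\Lambda)<0$. Moreover $(f_\theta)''+f_\theta\ge0$ on $[\phi,b]$. On an interval shorter than $\pi$, such a function lies below the solution of $w''+w=0$ with the same end values. Hence $f_\theta(\theta_0)\le0$ implies $f_\theta<0$ on $(\theta_0,b]$, and the zero is unique.

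(c) For $\chi=0$ both terms vanish. For $\chi=\pi$, mirror symmetry gives $b(\rho,\pi-\phi)=2\pi-b(\rho,\phi)$, so $|b-\pi|\le\pi/2$. The two cosine terms cancel, and~\eqref{eq:Gamma} gives the sum.

(d) Let $\theta=\phi+s$ attain $\Phi(\rho,\phi)$, and put $\theta'=\min\{|\phi|+s,\ b(\rho,|\phi|)\}$. Then $0\le\theta'-|\phi|\le s\le\pi/2$ and $\theta'>\theta$. Therefore
\[
\Phi(\rho,\phi)<f(\theta';\rho,|\phi|)\le\Phi(\rho,|\phi|),
\]
which is the claim for $\chi=0$. For $\chi=\pi$, use $b(\rho,|\phi|+\pi)=b(\rho,|\phi|)+\pi$ and~\eqref{eq:Gamma} to obtain $\Phi(\rho,|\phi|+\pi)\ge\Phi(\rho,|\phi|)+2A^*$.
\end{proof}

\subsection{The evader's strategy}
By~\eqref{eq:red} and $\Gamma\le G$, we can choose $\mu>1$, $a_\pm'>a_\pm$ and $\delta>0$ such that
\[
\mu a_\pm'+\Gamma(\beta_\pm)\le\lambda_\pm-3\delta
\]
and the closed $\delta$-neighbourhood of $\Lambda$ lies in the interior of $\mu\Lambda$. Let $K'$ be the cone~\eqref{eq:K} with $a'_\pm$ in place of $a_\pm$. By Lemmas~\ref{lem:delay} and~\ref{lem:lens}(a), it suffices to force the state out of $K'$ in bounded time, starting from the origin.

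We work with the dilated state $\z=\mu\x=\rho\,\n(\phi)$. Put $\phi_+=\phi$, $\phi_-=\chi-\phi$ and $b_\pm=b(\rho,\phi_\pm)$, and define
\[
f_\pm(\theta)=f(\theta;\rho,\phi_\pm)-\lambda_\pm,\qquad
\Phi_\pm=\max\bigl\{f_\pm(\theta):\max(\phi_\pm,\beta_\pm)\le\theta\le b_\pm\bigr\},
\]
with $\max\emptyset=-\infty$. Let $\Theta=\min\{\Phi_+,\Phi_-\}$. For fixed $\theta$, the functions $f_+$ and $f_-$ are affine in $\z$, with gradients $\n(\theta)$ and $\n(\chi-\theta)$. In particular,
\begin{equation}\label{eq:edge}
f_\pm(\beta_\pm)\le-3\delta\qquad\text{for }\z\in\mu K'.
\end{equation}

\paragraph{Step 1: a starting point}
On the curve $\dist(\z,\Lambda)=\delta$, the continuous function $\Phi^0$ equals $0$ at $\phi=0$ and $\Sigma_\chi$ at $\phi=\chi$. Choose a point $\z_0$ of this curve with $0\le\phi\le\chi$ and $\Phi^0=\lambda_+$. By Lemma~\ref{lem:Phi}(c), $f_+(b_+)=f_-(b_-)=0$ there. By Lemma~\ref{lem:Phi}(a), there are angles $\vartheta_\pm\in(\phi_\pm,b_\pm)$ with $f_\pm(\vartheta_\pm)>0$.

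The point $\z_0/\mu$ is interior to $\Lambda$, so the evader can reach it in bounded time. If $\z_0\notin\mu K'$ we are done, so assume $\z_0\in\mu K'$. At the point of $\Lambda$ nearest to $\z_0$, both $f_\pm$ are nondecreasing in $\theta$, because $k\ge g_0$. At $\z_0$ we therefore have $f_\pm(\theta')\ge f_\pm(\theta)-2\delta$ whenever $\theta'\ge\theta$. With~\eqref{eq:edge} this gives $\vartheta_\pm>\beta_\pm$. Thus $\Theta>0$ at the starting point, and we call this value $2\varepsilon$.

\paragraph{Step 2: compactness}
Let $Q$ be the set of $(\rho,\phi,\vartheta_+,\vartheta_-)$ such that $(\rho,\phi)\in\Omega$, $\z\in\mu K'$, $\Theta\ge\varepsilon$, and $\vartheta_\pm$ attains $\Phi_\pm$. By~\eqref{eq:edge} and Lemma~\ref{lem:Phi}(a), each $\vartheta_\pm$ is interior to its interval. Hence
\begin{equation}\label{eq:crit}
\rho\sin(\vartheta_\pm-\phi_\pm)=k(\vartheta_\pm)\qquad\text{on }Q.
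\end{equation}
We show that $Q$ is compact.

By Lemma~\ref{lem:Phi}(a) and (c), at least one of the numbers $f_\pm(b_\pm)$ is nonpositive. Lemma~\ref{lem:Phi}(b) then gives $\dist(\z,\Lambda)\ge\varepsilon/\pi$ on $Q$. The two inequalities $\phi_\pm>\beta_\pm-\pi$ bound $\phi$, and hence $\vartheta_\pm$.

Suppose that $\rho\to\infty$ along a sequence in $Q$. Since $b_\pm-\phi_\pm\to\pi/2$, \eqref{eq:crit} gives $\vartheta_\pm-\phi_\pm\to0$. Every limit point $\bar\phi$ of $\phi$ then lies in $[\theta_+,\theta_-]$. On the other hand, $\z\in\mu K'$ gives $\cos(\bar\phi-\theta_\pm)\le0$ for both signs. This is impossible, because $\theta_--\theta_+<\pi$.

Finally, consider a limit of points of $Q$. There $(\rho,\phi)\in\Omega$, $\z\in\mu K'$ and $\Theta\ge\varepsilon$, so its maximizing angles are interior. They are therefore admissible at nearby points, which shows that the limiting angles are maximizers too. Thus $Q$ is compact.

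\paragraph{Step 3: a direction of progress}
For $\w\ne0$, the control $\uu=\nu\w/\|\w\|$ guarantees
\[
\w\cdot\dot\z\ge m(\z,\w):=\mu\bigl(\nu\|\w\|-|w_y|\bigr)-|w_xz_y-w_yz_x|.
\]
Since $m(\z,\n(\theta))=\mu g(\theta)-|\e(\theta)\cdot\z|$, this margin is positive whenever
\begin{equation}\label{eq:good}
|\e(\theta)\cdot\z|\le g(\theta).
\end{equation}
At a point of $Q$, put $\w_\xi=\xi\,\n(\vartheta_+)+(1-\xi)\,\n(\chi-\vartheta_-)$. We claim that
\begin{equation}\label{eq:claim}
m(\z,\w_\xi)>0\quad\text{for }\xi\in\{0,1\},\text{ and for all }\xi\in[0,1]\text{ if }\Phi_+=\Phi_-.
\end{equation}
By~\eqref{eq:crit} and $k\le g$, condition~\eqref{eq:good} holds at $\vartheta_+$ and at $\chi-\vartheta_-$. This proves the first part.

For the second part, suppose first that $\phi<0$. Then $\phi_->0$, so $\vartheta_-$ is the unique critical point of Lemma~\ref{lem:Phi}(a), and $\Phi_-=\Phi(\rho,\phi_-)-\lambda_-$. Lemma~\ref{lem:Phi}(d) and~\eqref{eq:red} give $\Phi_+<\Phi_-$. In the same way, $\phi>\chi$ gives $\Phi_-<\Phi_+$.

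Equality of $\Phi_+$ and $\Phi_-$ therefore forces $\phi_\pm\ge0$. By Lemma~\ref{lem:Phi}(a), we then have $0\le\rho\sin(\theta-\phi_\pm)\le k(\theta)$ on $[\phi_\pm,\vartheta_\pm]$. So~\eqref{eq:good} holds on the whole interval $[\chi-\vartheta_-,\vartheta_+]$. This interval is shorter than $\pi$, because both sides of~\eqref{eq:good} are $\pi$-periodic and $\z\notin\Lambda$. Each $\w_\xi$ is thus a positive multiple of $\n(\theta)$ for some $\theta$ in the interval, and~\eqref{eq:claim} follows.

\paragraph{Step 4: smoothing the minimum}
For $\tau>0$ let $S_\tau(s_1,s_2)=-\tau\log(e^{-s_1/\tau}+e^{-s_2/\tau})$. This function is increasing in each argument, and
\[
\min(s_1,s_2)-\tau\log2\le S_\tau(s_1,s_2)\le\min(s_1,s_2).
\]
Its gradient at $(\Phi_+,\Phi_-)$ has the form $(\xi_\tau,1-\xi_\tau)$ with $0<\xi_\tau<1$.

For all small $\tau$ we have $m(\z,\w_{\xi_\tau})>0$ throughout $Q$. Otherwise, take $\tau\to0$ along a sequence of points of $Q$ where this fails, with the points and the weights convergent. The limiting weight is $0$ or $1$ unless $\Phi_+=\Phi_-$ at the limit point. In either case we contradict~\eqref{eq:claim}.

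Fix such a $\tau\le\varepsilon$. By compactness, $m(\z,\w_{\xi_\tau})\ge m_0$ on $Q$ for some $m_0>0$.

\paragraph{Step 5: escape}
From the starting point the evader samples the state with period $h$ and follows $\phi$ continuously. Let $U=S_\tau(\Phi_+,\Phi_-)$. Initially $U\ge\varepsilon$.

At a sample with $\z\in\mu K'$ and $U\ge\varepsilon$, the evader chooses maximizers $\vartheta_\pm$, which gives a point of $Q$. It then holds $\uu=\nu\w_{\xi_\tau}/\|\w_{\xi_\tau}\|$ for one period. With the angles frozen, the function
\[
\z\mapsto S_\tau\bigl(f_+(\vartheta_+),f_-(\vartheta_-)\bigr)
\]
has value $U$ and gradient $\w_{\xi_\tau}$ at the sample, and its Hessian is uniformly bounded. It therefore gains at least $m_0h-O(h^2)$ over the period, uniformly in $Q$ and in the pursuer's control.

The angles $\vartheta_\pm$ are interior and $Q$ is compact. For small $h$ the state therefore stays in $\Omega$, and the angles are still admissible at the next sample. Hence $U$ gains at least $m_0h/2$ in each period. Since $U$ is bounded on $Q$, the state leaves $K'$ after a bounded number of periods. \qed

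\end{document}
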